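# Aggregation of Logistic Regression in Data Cubes at a Rate Set by the Pooled Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xi, Lin and Chen showed that the maximum likelihood estimate of a logistic regression can be approximated from fixed-size summaries of the base cells of a data cube. Their theorem treats a fixed number of cells, each with linearly growing information, and its rate is that of a single cell. We keep their setting of a common logistic model with bounded, nonrandom covariates in $\mathbb R^d$, and remove all conditions on the sizes, ranks and separation of the cells.

Let $K$ be the number of base cells and $\Lambda$ the smallest eigenvalue of the pooled Gram matrix of a query. For independent responses, an additive summary of $O(d^3)$ numbers recovers the pooled estimate within $CK/\Lambda$. With any prescribed probability, this holds simultaneously at all times and for all queries with $\Lambda\ge CK$. No deterministic scheme with continuous summaries of fixed length improves the worst-case order of this simultaneous guarantee. For fixed $K$ and $\Lambda\to\infty$, the error is almost surely $O(1/\Lambda)$, also under the dependence allowed by Xi, Lin and Chen. For their own estimator, with fixed $K$, independent responses and diverging information in each cell, we obtain the sharp rate $\log\log\Lambda/\Lambda$.

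**Index Terms**—data cubes, logistic regression, aggregation, singular designs, lower bounds

## I. INTRODUCTION

A data cube answers queries about unions of base cells from summaries computed in advance. For logistic regression, Xi, Lin and Chen [14] store the maximum likelihood estimate (MLE) and the information matrix of each cell, and return a matrix-weighted average. They prove that this average is within $o((\log\lambda)^{1+\delta}/\lambda)$ of the pooled MLE. Here $\lambda$ is the smallest design eigenvalue of one base cell, and that eigenvalue must grow linearly in every cell.

The base cells of a cube, however, are fixed by its dimension hierarchies. They need not be large or well conditioned.

*Example 1:* A retailer records whether each visitor buys a product, using the covariate vector $(1,\text{price})^T$. A base cell is one store on one day. If the price is constant within each cell, no cell has a unique MLE. Some cells may also contain only a few visitors, none of whom buys. A roll-up over stores and days can nevertheless carry a large amount of information. ■

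The authors of [14] remark that their bound appears conservative when cell sizes differ. We show that the error can be controlled by the information in the *aggregated* cell and the number of cells alone. Table I lists the results for a common logistic model with bounded nonrandom covariates and independent responses. Theorem 4.2 also covers the dependent errors of [14], so it contains their rate theorem with one hypothesis removed.

TABLE I. DISTANCE TO THE POOLED MLE. $\lambda_k$ and $\Lambda$ are the smallest design eigenvalues of cell $k$ and of the query.

| Scheme | Further conditions | Error |
|---|---|---|
| Estimator of [14], as analyzed there | $K$ fixed; every $\lambda_k$ grows linearly | $o((\log\lambda)^{1+\delta}/\lambda)$ |
| Same estimator (Theorem 4.2) | $K$ fixed; every $\lambda_k\to\infty$ | $O(\log\log\Lambda/\Lambda)$ |
| Scheme of order 2 (Theorem 4.1) | $\Lambda\ge CK$; none on single cells | $O(K/\Lambda)$ for all queries |
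| Any deterministic scheme with continuous summaries of fixed length (Theorem 4.3) | $K\ge3$, $\Lambda\ge CK$; worst model, cube and query | at least $cK/\Lambda$ |

Section II defines the problem, and Section III recalls the model and the earlier theorem. Section IV gives the scheme, the error bounds and the lower bound. Section V discusses related work, and Section VI concludes.

## II. CONCEPTS AND PROBLEM DEFINITION

### A. Data cubes and queries

Tuples $(y_i,x_i)\in\{0,1\}\times\mathbb R^d$ arrive in a sequence, and tuple $i$ is filed in base cell $k(i)$. The covariates $x_i$ and labels $k(i)$ are nonrandom. Cells are numbered in order of first appearance, so that after $N$ arrivals they are $1,\dots,K$ with $K=K_N$.

A **query** at time $N$ is a nonempty set $Q\subseteq\{1,\dots,K\}$. Its tuples are those with $i\le N$ and $k(i)\in Q$. We write

$$\Lambda=\lambda_{\min}\Big(\sum_{i\le N,\ k(i)\in Q}x_ix_i^T\Big),\qquad \lambda_k=\lambda_{\min}\Big(\sum_{i\le N,\ k(i)=k}x_ix_i^T\Big).\tag{1}$$

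Always $\Lambda\ge\sum_{k\in Q}\lambda_k$, and $\Lambda$ can be large when every $\lambda_k$ is zero.

### B. Compression schemes

*Definition 1:* A **scheme of length $m$** is a pair of deterministic maps, as in [14]. The map $g_2$ sends the tuples of a cell to a summary in $\mathbb R^m$. The map $g_1$ sends the list of summaries of a query to an estimate in $\mathbb R^d$. The scheme is **regular** if, for each cell size and response vector, $g_2$ either takes countably many values or is continuous in the covariates on the cells that have a unique MLE.

Regularity excludes packing a whole cell into the digits of one real number. It places no restriction on $g_1$. We ask how closely a regular scheme can reproduce the MLEs of all queries.

## III. LOGISTIC REGRESSION ANALYSIS

### A. Logistic regression model

Let $\mu(t)=e^t/(1+e^t)$. The log-likelihood $l$ of a set of tuples is concave, with gradient

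$$l'(\beta)=\sum_i x_i\,[y_i-\mu(x_i^T\beta)].\tag{2}$$

We write $l_k$ for the log-likelihood of cell $k$. The MLEs of cell $k$ and of the query, when they exist, are $\hat\beta_k$ and $\hat\beta$.

The true parameter is $\beta_0$, and $\varepsilon_i=y_i-\mu(x_i^T\beta_0)$. A sequence $(\zeta_i)$ is a **convergence system** if $\sum c_i\zeta_i$ converges almost surely (a.s.) for every nonrandom $(c_i)\in\ell^2$. We use the following conditions.

- **(B)** $\|x_i\|\le B$ for all $i$.
- **(I)** The $y_i$ are independent, with $P(y_i=1)=\mu(x_i^T\beta_0)$.
- **(C1)** $\lambda_k\to\infty$ for every $k$.
- **(C2)** The errors $\varepsilon_i$ of each cell form a convergence system.
- **(C3)** $\lambda_k\ge cn$ for every $k$, where $n$ is the cell size.

Conditions (C1)–(C3) are those of [14], and (I) implies (C2). **Condition (B) is assumed throughout.**

### B. Previous work on logistic regression cubes

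With $A_k=-l_k''(\hat\beta_k)$, the estimator of [14] is

$$\tilde\beta=\Big(\sum_kA_k\Big)^{-1}\sum_kA_k\hat\beta_k.\tag{3}$$

For fixed $K$ and under (C1)–(C3), Theorem 4.2 of [14] states that, for every $\delta>0$,

$$\|\tilde\beta-\hat\beta\|=o\big((\log\lambda_{k_0})^{1+\delta}/\lambda_{k_0}\big)\quad\text{a.s.},\tag{4}$$

where $k_0$ is the cell with the least accurate MLE. The proof also uses (B).

Two difficulties arise without (C3). First, the matrix weights in (3) need not be bounded. If $A_1=(1,0)^T(1,0)$ and $A_2=(1,s)^T(1,s)$, then $\|(A_1+A_2)^{-1}A_1\|>1/|s|$, and this persists under small positive definite perturbations. Second, a Euclidean bound on $\hat\beta_k-\beta_0$ leaves the condition number of the design in the Taylor remainder. We therefore bound the local error separately along each eigenvector.

## IV. COMPRESSION AND AGGREGATION AT THE POOLED RATE

### A. Compression and aggregation scheme

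Fix an **order** $r\ge1$.

**Compression.** In cell $k$, compute the center

$$b_k=\arg\max_\beta\big\{l_k(\beta)-\tfrac12\|\beta\|^2\big\}.\tag{5}$$

It exists and is unique for every cell. Store

$$A_k=-l_k''(b_k),\qquad a_k=A_kb_k+l_k'(b_k),\qquad P_k,\tag{6}$$

where $P_k$ is the Taylor polynomial of degree $r$ of $l_k'$ at $b_k$, written in the monomials of $\beta$.

**Aggregation.** Let $A$, $a$ and $P$ be the sums of $A_k$, $a_k$ and $P_k$ over $k\in Q$. Return $\tilde\beta=\beta^{(r)}$, where

$$\beta^{(1)}=A^{-1}a,\qquad \beta^{(j+1)}=\beta^{(j)}+A^{-1}P(\beta^{(j)})\quad(1\le j<r).\tag{7}$$

If $A$ is singular, return $0$.

Summaries merge by addition, so intermediate roll-ups introduce no further error. The length is $O(d^{r+1})$. The scheme is regular, because $b_k$ is continuous in the covariates by the implicit function theorem.

For $r=1$ we have $P_k(\beta)=a_k-A_k\beta$, so the summary has the same size as in [14]. If moreover $b_k$ is replaced by $\hat\beta_k$, then (7) is exactly (3).

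### B. Compressibility of logistic regression

The letters $C,c$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $d$, $B$, $\|\beta_0\|$ and $r$. We write $\|u\|_G^2=u^TGu$, and $\mathbf e_1,\dots,\mathbf e_d$ for the coordinate vectors. Put $w_i=\dot\mu(x_i^T\beta_0)$ and $w=\dot\mu(B\|\beta_0\|)$, so that $0<w\le w_i\le1/4$.

The symbol $L$ stands for one of the functions

$$L_1(t)=\log\log(t+e^e),\qquad L_2(t)=L_1(t)^2\log(t+e^e).$$

Both are increasing, are at least $1$, grow more slowly than any positive power, and satisfy $L(st)\le CL(s)L(t)$. Hence, for fixed $\alpha,\alpha'>0$,

$$L(t)^{\alpha}t^{-\alpha'}\le C L(s)^{\alpha}s^{-\alpha'}\qquad(s,t\ge1,\ t\ge ws).\tag{8}$$

Put $\phi_p(t)=L(t)^{p/2}t^{1-p/2}$. For $p>2$ this function is bounded on $[1,\infty)$.

The next two lemmas concern one nonrandom subsequence of the tuples, finite or infinite, renumbered $1,2,\dots$. Define

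$$V_n=\sum_{i\le n}x_ix_i^T,\qquad G_n=I+\sum_{i\le n}w_ix_ix_i^T,\qquad z_n=G_n^{-1}\sum_{i\le n}x_i\varepsilon_i.$$

Then $I+wV_n\preceq G_n\preceq I+V_n$. An **eigenpair** $(\nu,v)$ of $G_n$ consists of an eigenvalue and a unit eigenvector. For $p\ge2$ it satisfies $\sum_{i\le n}|x_i^Tv|^p\le B^{p-2}\nu/w$. Expanding a vector $h$ in an orthonormal eigenbasis therefore gives, for fixed $p\ge 2$,

$$\sum_{i\le n}|x_i^Th|^p\le C\sum_{(\nu,v)}\nu\,|v^Th|^p.\tag{9}$$

*Definition 2:* For $\eta\ge1$, the sequence is **$(C_*,\eta)$-stable** if

$$\nu\,(v^Tz_n)^2\le C_*\,(L(\nu)+\eta)\tag{10}$$

for every $n$ and every eigenpair $(\nu,v)$ of $G_n$.

For dependent errors only, we need the following theorem of Lai, Robbins and Wei [7]; see also [3].

*Fact:* Let $(\zeta_i)$ be a convergence system and let $T_i$ be nonrandom vectors. Suppose that $H_n=\sum_{i\le n}T_iT_i^T$ is positive definite for $n\ge m$. If $\sum_{i>m}c_i^2(1+T_i^TH_{i-1}^{-1}T_i)<\infty$, then $\sum_{i>m}c_iT_i^TH_{i-1}^{-1}\sum_{j<i}T_j\zeta_j$ converges a.s.

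**Lemma 4.1:**

(a) Assume (I) and take $L=L_1$. There are a constant $C_*$ and a random variable $\eta\ge1$, determined by the responses of the sequence, such that the sequence is $(C_*,\eta)$-stable and $P(\eta>1+s)\le e^{-s}$ for $s\ge0$.

(b) Assume that the errors of the sequence form a convergence system and take $L=L_2$. Then a.s. the sequence is $(C_*,1)$-stable for a finite random $C_*$.

*Proof:* We first cap the eigenvalues, so that the large ones do not enter the bound for the small ones. For an integer $j\ge1$ put

$$W_n=\big(G_n^{-1}+\exp(-e^j)\,I\big)^{-1}.$$

These matrices increase with $n$, satisfy $W_n\preceq G_n$, and have eigenvalues in $[1/2,\exp(e^j)]$. Group the indices $n$ by the value of $\lfloor\log_2\det W_n\rfloor$. Let $\mathcal M_j$ be the set of first indices of the groups. It is nonrandom, and $|\mathcal M_j|\le Ce^j$.

If $n$ lies in the group starting at $m$, the eigenvalues of $W_m^{-1}W_n$ are at least $1$ and have product at most $2$. Thus $W_n\preceq2W_m\preceq2G_m$.

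Given an eigenpair $(\nu,v)$ of $G_n$, take $j=\lceil L_1(\nu)\rceil$. Then $\exp(e^j)\ge\nu$, so the eigenvalue of $W_n$ at $v$ is at least $\nu/2$. Consequently

$$\nu(v^Tz_n)^2\le4\max_{m\in\mathcal M_j}U_m,\qquad U_m=\sup_{n\ge m}\|z_n\|_{G_m}^2.\tag{11}$$

(a) Direct calculation gives $\operatorname{Cov}(z_n)=G_n^{-1}-G_n^{-2}$ and, for $n\le n'$,

$$\operatorname{Cov}(z_n-z_{n'})=(G_n^{-1}-G_{n'}^{-1})-(G_n^{-1}-G_{n'}^{-1})^2.$$

Fix $m$ and $u=G_m^{1/2}\mathbf e_\ell$. For $n\ge m$ put $Z_n=u^Tz_n$ and $\sigma_n=u^TG_n^{-1}u\in(0,1]$. Then $\operatorname{Var}Z_m\le1$ and $\operatorname{Var}(Z_n-Z_{n'})\le|\sigma_n-\sigma_{n'}|$. By Hoeffding's inequality, a linear combination of the $\varepsilon_i$ with variance at most $\sigma$ exceeds $t$ in absolute value with probability at most $2\exp(-2wt^2/\sigma)$.

We now chain. For $h\ge0$, split $(0,1]$ into $2^h$ dyadic intervals. Let $\pi_h(n)$ be the first index $n'\ge m$ such that $\sigma_{n'}$ lies in the same interval as $\sigma_n$. Then $\pi_0(n)=m$. For large $h$ we have $\sigma_{\pi_h(n)}=\sigma_n$, and so $Z_{\pi_h(n)}=Z_n$ a.s.

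At level $h\ge1$ there are at most $2^h$ increments $Z_{\pi_h(n)}-Z_{\pi_{h-1}(n)}$, each of variance at most $2^{1-h}$. Count $Z_m$ as the increment of level $0$. With probability at least $1-e^{-s}/d$, for every $h$ all increments of level $h$ have absolute value at most $C2^{-h/2}\sqrt{1+h+s}$. Summing over $h$, and then summing squares over $\ell$, gives

$$P\{U_m>C(1+s)\}\le e^{-s}.\tag{12}$$

Apply (12) to each $m\in\mathcal M_j$ with $s+2j+C$ in place of $s$. With probability at least $1-e^{-s}$, we get $\max_{m\in\mathcal M_j}U_m\le C(j+s)$ for all $j$. By (11), the sequence is then $(C_*,1+s)$-stable. Let $\eta\ge1$ be the least number for which (10) holds.

(b) We may assume that the sequence is infinite. Apply the Fact to the vectors $\sqrt{w_i}\,x_i$ and errors $\varepsilon_i/\sqrt{w_i}$, preceded by $\mathbf e_1,\dots,\mathbf e_d$ with zero errors. Since $w_ix_i^TG_{i-1}^{-1}x_i\le B^2$, the variables $\hat\varepsilon_i=\varepsilon_i-w_ix_i^Tz_{i-1}$ form a convergence system.

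We have $z_i-z_{i-1}=G_i^{-1}x_i\hat\varepsilon_i$. So for $n\ge m$,

$$u^Tz_n=\sum_{i\le m}(u^TG_m^{-1}x_i)\varepsilon_i+\sum_{m<i\le n}(u^TG_i^{-1}x_i)\hat\varepsilon_i.$$

In each sum the squared coefficients add up to at most $u^TG_m^{-1}u/w$. For the second sum, this follows from $w_iG_i^{-1}x_ix_i^TG_i^{-1}\preceq G_{i-1}^{-1}-G_i^{-1}$, a consequence of the Sherman–Morrison formula.

We claim that if $(\zeta_i)$ is a convergence system and $\sum_{\alpha,i}c_{\alpha i}^2<\infty$, then $\sup_{\alpha,n}|\sum_{i\le n}c_{\alpha i}\zeta_i|<\infty$ a.s. To see this, take independent standard normal variables $\xi_\alpha$, independent of the data, and put $c_i=\sum_\alpha\xi_\alpha c_{\alpha i}$. Then $(c_i)\in\ell^2$ a.s. By Fubini's theorem, for almost every value of $(\zeta_i)$ the partial sums $\sum_{i\le n}c_i\zeta_i$ are a.s. bounded. Given $(\zeta_i)$, they are centered normal variables with variances $\sum_\alpha(\sum_{i\le n}c_{\alpha i}\zeta_i)^2$. These variances must therefore be bounded, which proves the claim.

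Apply the claim to both sums above, with $\alpha=(j,m,\ell)$, $m\in\mathcal M_j$ and $u=(j^2e^j)^{-1/2}G_m^{1/2}\mathbf e_\ell$. The squared coefficients total at most $C\sum_jj^{-2}$. Hence a.s. $\max_{m\in\mathcal M_j}U_m=O(j^2e^j)$. Since $j^2e^j\le CL_2(\nu)$ in (11), the result follows. ■

The next lemma transfers stability to the nonlinear estimates. Part (a) needs no lower bound on the information.

**Lemma 4.2:** Let the sequence be $(C_*,\eta)$-stable, and let constants depend also on $C_*$. Fix $n$, and let $(\nu,v)$ be any eigenpair of $G_n$.

(a) The center $b$ of the first $n$ tuples, defined as in (5), satisfies

$$\nu\,[v^T(b-\beta_0)]^2\le C(L(\nu)+\eta^3).\tag{13}$$

(b) If $\lambda_{\min}(V_n)\ge C\eta$, these tuples have a unique MLE $\hat b$, and

$$\nu\,[v^T(\hat b-\beta_0)]^2\le C(L(\nu)+\eta).\tag{14}$$

*Proof:* Drop the index $n$. Let $z^\circ$ be the projection of $z$ on the eigenspaces of $G$ with eigenvalue at least $\eta$. By (9) and (10),

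$$\|z^\circ\|\le C,\qquad \|z-z^\circ\|_G^2\le C\eta,\qquad \sum_i(x_i^Tz^\circ)^4\le C\sum_{\nu\ge\eta}\frac{(L(\nu)+\eta)^2}{\nu}\le C\eta.$$

Put $\beta^\circ=\beta_0+z^\circ$. Taylor's theorem gives

$$l'(\beta^\circ)=G(z-z^\circ)+z^\circ-\sum_ix_i\rho_i,\qquad|\rho_i|\le(x_i^Tz^\circ)^2.$$

By the Cauchy–Schwarz inequality, for all $u$,

$$|u^Tl'(\beta^\circ)|+|u^T\beta^\circ|\le C\sqrt\eta\,\|u\|_G.\tag{15}$$

For $s$ in a bounded interval and all real $t$, we have $t[\mu(s+t)-\mu(s)]\ge c\min(t^2,|t|)$. Since $\beta^\circ$ is bounded, it follows that

$$u^T[l'(\beta^\circ)-l'(\beta^\circ+u)]\ge\frac{c\,\|u\|_V^2}{1+\|u\|}.\tag{16}$$

(a) Take $u=b-\beta^\circ$. Since $l'(b)=b=\beta^\circ+u$, (15) and (16) give

$$\frac{c\,\|u\|_V^2}{1+\|u\|}+\|u\|^2\le C\sqrt\eta\,\|u\|_G.$$

As $G\preceq I+V$, this implies $\|u\|_G\le C\sqrt\eta\,(1+\|u\|)$. Substituting back gives $\|u\|^2\le C\eta(1+\|u\|)$. Hence $\|u\|\le C\eta$ and $\|u\|_G^2\le C\eta^3$. Now (13) follows from $b-\beta_0=z^\circ+u$ and (10).

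(b) Consider the surface $\|u\|_G=C_1\sqrt\eta$ with $C_1\ge1$. If $w\lambda_{\min}(V)\ge C_1^2\eta$, then $G\preceq2V$, and $\|u\|\le1$ on this surface. There (15) and (16) give

$$u^Tl'(\beta^\circ+u)\le C\sqrt\eta\,\|u\|_G-c\|u\|_G^2,$$

with $C,c$ independent of $C_1$. This is negative when $C_1$ is large. The strictly concave function $l$ therefore attains its maximum inside the surface, and (14) follows as in (a). ■

We can now prove the main result. For a query, put

$$\tau=\Lambda/K,\qquad\kappa=\min\Big\{\tau,\ 1+\min_{k\in Q}\lambda_k\Big\}.$$

**Theorem 4.1:** Assume (B) and (I), and take $L=L_1$. For $r\ge1$ and $0<\delta<1$ there is a constant $C$, depending only on $d,B,\|\beta_0\|,r,\delta$, such that the following holds with probability at least $1-\delta$. At every time $N$ and for every query with $\tau\ge C$, the MLE $\hat\beta$ exists, $A$ is positive definite, and

$$\|\tilde\beta-\beta_0\|\le C\sqrt{L(\tau)/\tau},\tag{17}$$

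$$\|\tilde\beta-\hat\beta\|\le C\,\frac K\Lambda\,L(\tau)\qquad\text{if }r=1,\tag{18}$$

$$\|\tilde\beta-\hat\beta\|\le C\,\frac K\Lambda\,\min\{1,\phi_{r+1}(\kappa)\}\qquad\text{if }r\ge2.\tag{19}$$

*Proof:* We first find one event on which all cells and queries are stable. We then split each local error at the eigenvalue $\tau$, bounding the lower part in a second moment and the upper part in a fourth moment. These two bounds control the matrix $A$ and the Taylor remainders.

*Step 1: the event.* For each finite nonempty set $Q$ of labels, apply Lemma 4.1(a) to all tuples with $k(i)\in Q$. Call the resulting variable $\eta_Q$, and write $\eta_k=\eta_{\{k\}}$. There are $2^{j-1}$ sets with largest element $j$, so

$$P\{\eta_Q>1+2\max Q+s\text{ for some }Q\}\le\sum_{j\ge1}2^{j-1}e^{-2j-s}\le e^{-s}.$$

The variables $\eta_k^{3r+3}$ are independent, with uniformly bounded means and variances. By Chebyshev's inequality, their sum over $k\le2^j$ exceeds $(C+s)2^j$ with probability at most $Cs^{-2}2^{-j}$. Sum over $j\ge0$ and take $s$ large. With probability at least $1-\delta$,

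$$\eta_Q+\sum_{k\in Q}\eta_k^{3r+3}\le DK\tag{20}$$

for all times and queries, where $D$ depends only on $r$ and $\delta$.

The rest of the proof is deterministic, and constants may depend on $C_*$ and $D$. Fix a time and a query with $\tau$ large, so that $\gamma=L(\tau)/\tau$ is small.

*Step 2: moments of the local errors.* For a vector $f$ indexed by the tuples of the query, define

$$|f|_p=\Big(\Lambda^{-1}\sum_i|f_i|^p\Big)^{1/p},\qquad|f|_\infty=\max_i|f_i|.$$

Products of such vectors are taken entrywise. For $u\in\mathbb R^d$ write $Xu=(x_i^Tu)_i$ and $\langle u\rangle=|Xu|_2$. By the definition of $\Lambda$,

$$\|u\|\le\langle u\rangle,\qquad|Xu|_\infty\le B\langle u\rangle,\qquad|Xu|_4\le\sqrt B\,\langle u\rangle.\tag{21}$$

Since $\Lambda\ge\tau\eta_Q/D$, Lemma 4.2(b) applies to the query. The eigenvalues of its matrix $G$ are at least $w\Lambda$, and $L(\Lambda)+K\le CKL(\tau)$. So (8), (9) and (14) give, for fixed $p>2$,

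$$\|\hat\beta-\beta_0\|^2\le C\gamma,\qquad|X(\hat\beta-\beta_0)|_p^p\le C\Big(\frac{L(\Lambda)+K}{\Lambda}\Big)^{p/2}\le C\gamma^{p/2}.\tag{22}$$

Put $h_k=b_k-\beta_0$. For an eigenpair of the matrix $G$ of cell $k$, (13) gives

$$\nu|v^Th_k|^p\le C\eta_k^{3p/2}\phi_p(\nu)\qquad(p\ge2).\tag{23}$$

Let $h_k'$ be the projection of $h_k$ on the eigenspaces with $\nu\le\tau$. Define

$$s_i=x_i^Tb_{k(i)},\qquad t_i=x_i^T(\hat\beta-b_{k(i)}),\qquad t_i'=-x_i^Th'_{k(i)},\qquad t''=t-t'.$$

Apply (9) and (23) in each cell, and sum over the cells using (20). For $h_k'$ take $p=2$ and use $\phi_2(\nu)\le L(\tau)$. For $h_k-h_k'$ take $p=4$ and use $\phi_4(\nu)\le C\phi_4(\tau)=C\tau\gamma^2$. Together with (22), this yields

$$|t'|_2^2\le C\gamma,\qquad|t''|_4^4\le C\gamma^2.$$

Hölder's inequality and (21) now give, for all $u$,

$$|t\,Xu|_2\le|t'|_2|Xu|_\infty+|t''|_4|Xu|_4\le C\sqrt\gamma\,\langle u\rangle,\tag{24}$$

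$$|t^2Xu|_1\le2|t'|_2^2|Xu|_\infty+2|t''|_4^2|Xu|_2\le C\gamma\,\langle u\rangle.\tag{25}$$

If $r\ge2$, put $R=\phi_{r+1}(\kappa)/\tau$. By (8), $\gamma^{(r+1)/2}=\phi_{r+1}(\tau)/\tau\le CR$, and also $R\le C\gamma$. Every eigenvalue in (23) is at least $1+w\lambda_k\ge w\kappa$. The same summation with $p=r+1$, applied to all of $h_k$, therefore gives

$$|t|_{r+1}^{r+1}\le CR.\tag{26}$$

*Step 3: the first iterate.* The function $\dot\mu$ is $1$-Lipschitz. Also $\dot\mu(s_i+t_i)=\dot\mu(x_i^T\hat\beta)\ge c$, because $\hat\beta$ is bounded. Hence, by (24),

$$\Lambda^{-1}u^TAu=\Lambda^{-1}\sum_i\dot\mu(s_i)(x_i^Tu)^2\ge c\langle u\rangle^2-|t\,Xu|_2\langle u\rangle\ge(c-C\sqrt\gamma)\langle u\rangle^2.$$

For large $\tau$ the matrix $A$ is thus positive definite, and

$$Au=\sum_ix_if_i\quad\Longrightarrow\quad\langle u\rangle^2\le C\,|f\,Xu|_1.\tag{27}$$

Put $\Delta_j=\beta^{(j)}-\hat\beta$. The likelihood equation reads $\sum_ix_iy_i=\sum_ix_i\mu(s_i+t_i)$. With (6), it gives

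$$A\Delta_1=\sum_ix_i\,[\mu(s_i+t_i)-\mu(s_i)-\dot\mu(s_i)t_i].\tag{28}$$

The bracket is at most $t_i^2$ in absolute value. By (25) and (27), $\langle\Delta_1\rangle\le C\gamma$. This proves (18).

*Step 4: the later iterates.* Let $r\ge2$, and put $q_i(\theta)=\sum_{p=2}^r\mu^{(p)}(s_i)\theta^p/p!$. From (7) and the likelihood equation,

$$A\Delta_{j+1}=\sum_ix_i\,[\rho_i+q_i(t_i)-q_i(t_i+x_i^T\Delta_j)],$$

where $\rho_i=\mu(s_i+t_i)-\mu(s_i)-\dot\mu(s_i)t_i-q_i(t_i)$. Taylor's theorem gives $|\rho_i|\le C|t_i|^{r+1}$.

The numbers $s_i$ need not be bounded. However, $|\mu^{(p)}(s)|\le Ce^{-|s|}$ for $1\le p\le r$, since $\mu^{(p)}$ is $\dot\mu$ times a polynomial in $\mu$. Therefore, whenever $|s_i+\theta|\le C$,

$$|q_i'(\theta)|\le C|\theta|\,e^{-|s_i|}(1+|s_i|)^{r-2}\le C|\theta|.$$

If $\langle\Delta_j\rangle\le1$, this applies to every $\theta$ between $t_i$ and $t_i+x_i^T\Delta_j$. Hence

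$$|q_i(t_i)-q_i(t_i+x_i^T\Delta_j)|\le C(|t_i|+|x_i^T\Delta_j|)\,|x_i^T\Delta_j|.$$

Use (27) with $u=\Delta_{j+1}$. By (21), (24) and (26),

$$\langle\Delta_{j+1}\rangle\le C\big(|\rho|_1+|t\,X\Delta_j|_2+|X\Delta_j|_4^2\big)\le CR+C\big(\sqrt\gamma+\langle\Delta_j\rangle\big)\langle\Delta_j\rangle.$$

Induction gives $\langle\Delta_j\rangle\le C(R+\gamma^{(j+1)/2})$ for $j\le r$. At each stage this bound is at most $C\gamma\le\sqrt\gamma\le1$, as the next stage requires.

Thus $\|\Delta_r\|\le CR$, which is (19) because $\phi_{r+1}$ is bounded. Finally, (17) follows from (22) and $\|\Delta_r\|\le C\gamma$. ■

Letting $\delta\downarrow0$ shows that the bounds hold a.s. with a finite random constant. They also adapt to well-conditioned cubes. Under (C3), the query containing all cells has error $O((\log\log n/n)^{(r+1)/2})$, however fast $K$ grows.

For small queries, $K$ may be replaced in Theorem 4.1, including in the definition of $\tau$, by $|Q|\log^{3r+3}(eK)$. Indeed, $\sum_Q\prod_{k\in Q}(ek)^{-2}<\infty$. So with probability at least $1-\delta$ we have $\eta_Q\le C+2\sum_{k\in Q}\log(ek)$ for all finite $Q$. This gives (20) with the new value, and Steps 2–4 are unchanged.

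### C. Extension to dependent errors and the original estimator

**Theorem 4.2:** Assume (B). Suppose that the cube has finitely many cells, and fix a query with $\Lambda\to\infty$. Assume either (I), with $L=L_1$, or (C2), with $L=L_2$.

(a) Almost surely, (17)–(19) hold for all large $N$ with a finite random $C$. In particular, $\|\tilde\beta-\hat\beta\|=O(1/\Lambda)$ a.s. for $r\ge2$.

(b) If (C1) also holds, the same is true when the centers $b_k$ are replaced by the MLEs $\hat\beta_k$. In particular, the estimator (3) satisfies, almost surely,

$$\|\tilde\beta-\hat\beta\|=\begin{cases}O(\log\log\Lambda/\Lambda)&\text{under (I)},\\[2pt] O\big(\log\Lambda\,(\log\log\Lambda)^2/\Lambda\big)&\text{under (C2)}.\end{cases}\tag{29}$$

*Proof:* Interleaving finitely many convergence systems gives a convergence system. So in either case Lemma 4.1 applies to the query and to each of its cells. Almost surely these finitely many sequences are stable with a common finite $C_*$, and (20) holds with a finite $D$. Steps 2–4 above prove (a).

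Those steps use the centers only through (6) and (13). Under (C1), Lemma 4.2(b) shows that for large $N$ each $\hat\beta_k$ exists and satisfies (14), and hence (13). This proves (b). ■

Since $\Lambda\ge\lambda_{k_0}$, (29) implies (4), and it does so without (C3). The gain can be polynomial. For well-conditioned cells of sizes $n$ and $n^3$, the order improves from $n^{-1}$ to $n^{-3}$, up to logarithms.

*Example 2:* The iterated logarithm in (18) and (29) is needed. Assume (I), with $d=1$, $x_i=1$, $\beta_0\ne0$ and two cells of size $n$. For either choice of centers, $b_1,b_2,\hat\beta\to\beta_0$ a.s. Since $\ddot\mu(\beta_0)\ne0$, (28) gives, for large $n$,

$$|\Delta_1|\ge c\,[(\hat\beta-b_1)^2+(\hat\beta-b_2)^2]\ge\tfrac c2\,(b_1-b_2)^2.$$

Also, $\mu(b_k)$ differs from the mean response of cell $k$ by $O(1/n)$. The classical law of the iterated logarithm now gives $\limsup\Lambda|\Delta_1|/\log\log\Lambda>0$ a.s. ■

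### D. A lower bound for regular schemes

Passing from $r=1$ to $r=2$ removes the iterated logarithm. The next theorem shows that no longer summary of fixed length improves the worst-case order further.

**Theorem 4.3:** For every regular scheme there is a countable set $E\subset\mathbb R$ with the following property. Suppose that the first coordinate of $\beta_0$ is not in $E$. Then there are $c,\tau_0>0$, depending on the scheme and on $\beta_0$, such that for all integers $K\ge3$ and $M\ge\tau_0K$ there is a cube with $K$ cells and $\|x_i\|\le1$ in which, under (I), with probability at least $c$ some query has a unique MLE and satisfies

$$M\le\Lambda\le2M,\qquad\|\tilde\beta-\hat\beta\|\ge cK/\Lambda.$$

Here $\tilde\beta$ is the output of the scheme. The probability tends to $1$ as $K\to\infty$, uniformly in $M$.

*Proof:* We find two small cells with equal summaries and different scores, and merge copies of each with one large cell.

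Let the scheme have length $m$, and put $n=m+1+2d$. For $u$ in the open set $\{0<u_1<\dots<u_{m+1}<1\}$, a cell of **type $u$** has the $n$ covariates $u_1\mathbf e_1,\dots,u_{m+1}\mathbf e_1$ and $\mathbf e_1,\mathbf e_1,\dots,\mathbf e_d,\mathbf e_d$. Call it **marked** if its first $m+1$ responses equal $1$ and each following pair has responses $(0,1)$.

The log-likelihood of a marked cell separates over the coordinates and has a unique maximizer. Its first score coordinate is

$$f_u(b)=\sum_{j=1}^{m+1}u_j[1-\mu(u_jb)]+1-2\mu(b).$$

This function is decreasing, and $|f_u|,|f_u'|\le n$.

By invariance of domain, a continuous map from an open subset of $\mathbb R^{m+1}$ to $\mathbb R^m$ is not injective. Neither is a map with countable range. So there are $u\ne u'$ whose marked cells have the same summary.

The analytic function $f_u-f_{u'}$ is not identically zero. Indeed, cancel the entries common to $u$ and $u'$, and let $u_*$ be the smallest remaining entry. The difference is then $\pm u_*e^{-u_*b}(1+o(1))$ as $b\to\infty$. Let $E$ be its zero set, which is countable.

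Let $\theta\notin E$ be the first coordinate of $\beta_0$. Choose $\alpha>0$ such that $|f_u-f_{u'}|\ge\alpha$ on $J=[\theta-\alpha,\theta+\alpha]$. Put

$$\omega=\tfrac13\min\{\mu(\theta+\alpha)-\mu(\theta),\ \mu(\theta)-\mu(\theta-\alpha)\},\qquad\tau_0=\max\{n/\omega,\ \omega^{-2}\}.$$

The first cell of the cube contains $M$ tuples with covariate $\mathbf e_\ell$, for each $\ell$. There are $h=\lfloor(K-1)/2\rfloor\ge K/4$ cells of each of the types $u$ and $u'$. A remaining cell, if any, is not used.

Each small cell is marked with probability at least some $p>0$ that does not depend on $K$ or $M$. Put $q=\lceil ph/2\rceil$. The number of marked cells of one type is at most $h$ and has mean at least $ph$. It is therefore at least $q$ with probability at least $p/2$. By Chebyshev's inequality, this probability tends to $1$ as $K\to\infty$.

Let $Y$ be the number of successes at $\mathbf e_1$ in the first cell. Again by Chebyshev's inequality, $|Y/M-\mu(\theta)|\le\omega$ with probability at least $1-1/(4K)$. This event and the two events on marked cells are independent. Suppose that all three occur.

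Form two queries, each consisting of the first cell and $q$ marked cells of one type. They have identical lists of summaries, so the scheme gives them the same answer. Since $qn\le\omega M$, both have $M\le\Lambda\le2M$. Both have unique MLEs, whose first coordinates $b$ and $b'$ are the roots of

$$\psi_u(t)=Y-M\mu(t)+qf_u(t),\qquad\psi_{u'}(t)=Y-M\mu(t)+qf_{u'}(t).$$

By the choice of $\omega$, both functions change sign on $J$, so $b,b'\in J$. Since $|\psi_{u'}'|\le2M$,

$$q\alpha\le|\psi_{u'}(b)-\psi_u(b)|=|\psi_{u'}(b)-\psi_{u'}(b')|\le2M|b-b'|.$$

The common answer therefore misses one of the two MLEs by at least $q\alpha/(4M)\ge p\alpha K/(32\Lambda)$. ■

Thus no regular scheme can guarantee a vanishing error for all queries while $\Lambda/K$ stays bounded. The rate $O(1/\Lambda)$ of Theorem 4.2(a) is also optimal. Take $K=3$ and let the first cell grow. By the strong law, the condition on $Y$ holds for all large $M$. With positive probability both small cells are marked, and then one of two fixed queries fails to have error $o(1/\Lambda)$.

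## V. DISCUSSION OF RELATED WORK

The framework and the estimator (3) are due to Xi, Lin and Chen [14]. Lin and Xi [8] extend them to estimating equations and let the number of subsets grow, with regularity conditions on each subset. Schifano et al. [12] add a bias correction for streams and accommodate rank-deficient subsets. Their corrected estimator and the renewable estimator of Luo and Song [9] process a batch using estimates from earlier batches. A cube needs summaries that can be reused in every query.

The components of our scheme have precedents. Jonker, Pazira and Coolen [6] expand at local posterior modes, of which (5) is an instance. Montagnani, Coolen and Jonker [10] add third derivatives and evaluate the method by simulation. Zhang [15] analyzes cubic surrogates followed by a calibration step, extending an earlier quadratic procedure described there. Our correction (7) is of the same kind. The theory in [15] covers more general models, but assumes comparable site sizes and uniformly positive definite information at every site. Our contribution is the error bound in terms of pooled information, without such assumptions, together with the matching lower bound.

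Huggins, Adams and Broderick [5] use one polynomial approximation on a fixed range. At a fixed summary length, their error bound does not decrease with the sample size. Zhang, Duchi and Wainwright [16] and Salehkaleybar, Sharifnassab and Golestani [11] study the estimation of a population minimizer from identically distributed samples. The lower bounds in [11] count bits and concern a broad class of convex losses. Theorem 4.3 concerns the logistic MLE and permits exact real summaries.

The proof in [14] rests on the Euclidean rate for the MLE given by Chen, Hu and Ying [4], which builds on [7]. We use the bounds along eigenvectors in Lemmas 4.1 and 4.2 instead. Several devices in our proofs are borrowed. Grouping times by determinant doubling is familiar from linear bandits [1]. The randomization in Lemma 4.1(b) follows the idea of Stein's maximal principle [13]. Dimension arguments for real-valued messages go back to Abelson [2].

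## VI. CONCLUSIONS

For a common logistic model with bounded nonrandom covariates and independent responses, additive summaries of size $O(d^3)$ answer all queries with $\Lambda\ge CK$ to within $O(K/\Lambda)$ of the pooled MLE. The base cells may be small, singular or separated. This order is optimal among regular schemes in the worst case.

When $K$ grows, the optimality concerns a guarantee for all queries at once. We do not claim it for one query chosen in advance, or for randomized summaries. The dependence of the constants on $d$ has not been optimized, and unbounded covariates are not covered.
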